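# Sharp Power Guarantees for Hypothesis Tests and Confidence Sets Built from Learned Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-free tests are often built by training a classifier on simulations and calibrating a statistic computed from its odds. How much power does an imperfect classifier cost? Dalmasso, Izbicki and Lee (2020) proved that, on a finite parameter space, the power of their ACORE test converges to that of the likelihood ratio test when the classifier is consistent. We give a finite-sample answer for arbitrary parameter spaces and composite nulls, with the best valid test as the benchmark. Let $\varepsilon$ be the squared Hellinger error of the learned model, which the excess cross entropy controls. Let $\rho\in[2,\infty]$ bound the likelihood ratio of one observation. With $n$ observations at level $\alpha$, we construct a statistic whose loss of power is at most a universal constant times

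$$
\min\left\{1,\ \sqrt{n\varepsilon\,\frac{\bar\rho\,\log(1/\alpha)}{\log\bar\rho}}\right\},\qquad \bar\rho=\min\{\rho,1/\alpha\}.
$$

The statistic uses neither $\varepsilon$ nor $\rho$. For $n\ge 12\log(1/\alpha)$, a matching lower bound holds for every statistic computed from the learned odds, even with an exact critical value. We also show that the original ACORE guarantee can fail on an infinite parameter space.

## 1 Introduction

Many scientific models can be simulated although their likelihood cannot be evaluated. The ACORE method of Dalmasso, Izbicki and Lee (2020), henceforth DIL, performs frequentist inference in such models in two stages. A classifier learns the odds of the simulator against a reference distribution, and these odds define a test statistic. Fresh simulations then determine its critical value.

DIL prove a limit theorem for each stage, both for a finite parameter space. Their Theorem 3.3 concerns the critical value. Their Theorem 3.4 states that a consistent classifier recovers the power of the likelihood ratio test (LRT). They leave the relation between classifier performance and power to future work. A useful account of that relation should

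- apply to a fixed, imperfect classifier and any number of observations,
- allow continuous parameters and composite nulls,
- compare with the best valid test, which need not be the LRT,
- give the correct dependence on the level, since discovery claims use very small $\alpha$.

We make three contributions:

1. a *pruned statistic*, computed from the learned odds, with a power guarantee that meets these requirements (Theorem 1);
2. a *lower bound* showing that the guarantee is sharp jointly in $n$, $\varepsilon$, $\alpha$ and $\rho$ (Theorem 2);
3. *counterexamples* showing why both the statistic and the benchmark of DIL have to change (Section 4).

The main difficulty is the level. A direct Hellinger comparison lets the size of a test grow from $\alpha$ to $(\sqrt\alpha+\sqrt{n\varepsilon})^2$. It therefore requires $\varepsilon\ll\alpha/n$. We show that this requirement is necessary in general, and that it relaxes to $\varepsilon\ll 1/(n\log(1/\alpha))$ when single observations have bounded likelihood ratios. The number and dimension of the null parameters play no role.

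### 1.1 Related Work

The closest results are those of Dalmasso et al. (2024). Their power theorem for ACORE still assumes a finite parameter space. For an averaged statistic, BFF, they bound the disagreement with the exact Bayes factor test by an integrated odds loss, for simple nulls and bounded odds. Carzon et al. (2025) study validity and average-size optimality of sets built from posteriors.

Other recent theory concerns calibration of a given statistic. This includes local conformal calibration (Cabezas et al., 2024), pooled calibration (Tang and Allen, 2026), and the simulation cost of honest critical values with nuisance parameters (Zhao, 2026). Those results complement ours, which concern the choice of statistic. Gerber and Polyanskiy (2022) and Gerber, Han and Polyanskiy (2023) determine sample complexities for separated hypotheses.

Protecting a test against a neighborhood of the model goes back to Huber (1965). For Hellinger neighborhoods, Rieder (2014) gives asymptotic maximin power at a fixed level. Suresh (2020) and Modak, Balakrishnan and Suresh (2025) study robust tests between two distributions. For known densities, Elliott, Müller and Watson (2015) compute nearly optimal tests of composite nulls.

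Our proof uses the classical duality for such tests (Krafft and Witting, 1967). It also borrows the control of selection bias by exponential moments (Russo and Zou, 2016) and by stability under one-observation changes (Dwork et al., 2015), as well as self-normalized exponents (Delyon, 2009).

**Novelty.** To our knowledge, the rate above, its attainment without knowledge of the error, and the matching lower bound are new. The main tool is Lemma 1. It makes any valid test robust to Hellinger perturbations of the null, at a cost that is bounded simultaneously over all alternatives.

**Notation.** The simulator $F_\theta$ has density $f_\theta$ with respect to a reference distribution $G$ on $\mathcal X$. All densities are taken with respect to $G$, and parametrized functions are jointly measurable. The data are $\mathcal D=(X_1,\dots,X_n)$, i.i.d. from $F_\theta$. A test is a measurable $\phi:\mathcal X^n\to[0,1]$, read as a rejection probability. For $g\ge0$, write

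$$
g^n(x)=\prod_{i=1}^n g(x_i),\qquad \langle g,\phi\rangle=\int\phi\,g^n\,dG^n,\qquad H(f,g)=\|\sqrt f-\sqrt g\|_{L^2(G)}.
$$

Throughout, $0<\alpha\le1/4$ and $L=\log(1/\alpha)$. The trained classifier is held fixed.

## 2 Optimal Inference with a Known Likelihood

We first recall the benchmark available to someone who knows the model.

**Power criteria.** Let $\Theta_0$ and $\Theta_1$ be nonempty sets of null and alternative parameters. The size of $\phi$ is $\sup_{\theta\in\Theta_0}\langle f_\theta,\phi\rangle$. Choose a nonempty family $\Pi$ of probability measures on $\Theta_1$ and a target $t:\Pi\to[0,1]$. Define

$$
\beta_\pi(\phi)=\int\langle f_\theta,\phi\rangle\,d\pi(\theta),\qquad
J(\phi)=\inf_{\pi\in\Pi}\{\beta_\pi(\phi)-t(\pi)\}.
$$

Let $J^*$ be the supremum of $J$ over all tests of size at most $\alpha$.

A single $\pi$ with $t=0$ gives weighted average power. Point masses with $t=0$ give worst-case power. Point masses with a general $t$ compare the test with a prescribed power function at every alternative.

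**From tests to confidence sets.** The parameter values not rejected by level-$\alpha$ tests form a $(1-\alpha)$ confidence set. By Fubini's theorem, its expected size is an integral of acceptance probabilities (Pratt, 1961). Bounds on average power therefore give bounds on expected size.

## 3 Inference via Pruned Odds Tests

### 3.1 Hypothesis Testing via Pruning

**From odds to a surrogate model.** As in DIL, a classifier separates $F_\theta$ from $G$ with balanced labels. The true odds are then $f_\theta$. Let $\widehat{\mathbb O}(x;\theta)$ be the learned odds. Let $e(\theta)$ be the expected cross entropy at $\theta$ minus its smallest possible value. For a clipping level $M\ge1$, put

$$
q_\theta(x)=\frac{\min\{\widehat{\mathbb O}(x;\theta),M\}}{\int\min\{\widehat{\mathbb O}(\cdot\,;\theta),M\}\,dG},
$$

with $q_\theta=1$ if the denominator vanishes. This step does not call the simulator.

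**Proposition 1 (Cross entropy controls the surrogate).** *For every $\theta$,*

$$
H(f_\theta,q_\theta)\le\sqrt{8(1+M)e(\theta)}+2\Big(\int(f_\theta-M)_+\,dG\Big)^{1/2}.
$$

*In particular, $H^2(f_\theta,q_\theta)\le8(1+M)e(\theta)$ if $f_\theta\le M$.*

Everything below applies to any family of probability densities $q_\theta$, including a directly learned likelihood. Write $\widehat\beta_\pi$ and $\widehat J$ for the quantities of Section 2 computed under $q_\theta$.

**The pruned statistic.** A test that is optimal for the surrogate may reject on events whose null probability the surrogate underestimates. To measure this fragility, define the *radius* of a test by

$$
\operatorname{rad}(\phi)=\inf\{H(g,q_\theta):\ \theta\in\Theta_0,\ g\text{ a probability density},\ \langle g,\phi\rangle>\alpha\},
$$

with $\inf\emptyset=\infty$. Algorithm 1 gives up prescribed amounts of power in exchange for the largest possible radius.

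> **Algorithm 1. Construct the pruned statistic**
>
> **Input:** surrogate $(q_\theta)$; null set $\Theta_0$; criterion $(\Pi,t)$; sample size $n$; level $\alpha$.
>
> 1. Choose $\psi$ maximizing $\widehat J$ subject to $\langle q_\theta,\psi\rangle\le\alpha$ for all $\theta\in\Theta_0$.
> 2. For $m=1,2,\dots$, choose $\psi_m$ of largest radius subject to $0\le\psi_m\le\psi$ and $\sup_{\pi\in\Pi}\widehat\beta_\pi(\psi-\psi_m)\le2^{-m}$.
> 3. For $0<C<1$, set $\phi^C=C\cdot\inf\{\psi_m:2^{-m}\le1-C\}$.
> 4. With $U$ an independent uniform variable on $[0,1]$, **return** $\tau=\inf\{C\in(0,1):U<\phi^C(\mathcal D)\}$, or $\tau=1$ if this set is empty.

The maximizers exist (Supplementary Material A.2). The map $C\mapsto\phi^C$ is nondecreasing and left-continuous, so rejecting when $\tau<C$ is exactly the test $\phi^C$. We set $\phi^0=0$ and $\phi^1=\lim_{C\uparrow1}\phi^C$.

**Choosing the critical value.** Let $C^*(u)$ be the largest $C\in[0,1]$ for which $\phi^C$ has size at most $u$ under the true simulator. It exists by monotone convergence. We allow any critical value satisfying

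$$
C^*((1-\gamma)\alpha)\le\widehat C\le C^*(\alpha) \tag{1}
$$

for some $\gamma\in[0,1]$. Exact calibration is the case $\gamma=0$.

For example, suppose that simulations estimate the size within $\gamma\alpha/2$, uniformly in $C$. Then (1) holds for the supremum of those $C$ whose estimated size is at most $(1-\gamma/2)\alpha$.

**Theoretical guarantees.** Two numbers describe the problem. Neither is an input to Algorithm 1.

**Assumption 1.** *For some $\varepsilon>0$, we have $H^2(f_\theta,q_\theta)\le\varepsilon$ for all $\theta\in\Theta_0$, and $\int H^2(f_\theta,q_\theta)\,d\pi\le\varepsilon$ for all $\pi\in\Pi$.*

**Assumption 2.** *For some $\rho\in[2,\infty]$, we have $f_{\theta_1}\le\rho f_{\theta_0}$ almost everywhere for all $\theta_0\in\Theta_0$ and $\theta_1\in\Theta_1$. The value $\rho=\infty$ imposes no condition.*

Set

$$
\bar\rho=\min\{\rho,1/\alpha\},\qquad \kappa=\frac{\bar\rho L}{\log\bar\rho},\qquad \delta=\sqrt{\kappa n\varepsilon}. \tag{2}
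$$

Thus $\kappa$ is of order $\log(1/\alpha)$ for bounded $\rho$, and $\kappa=1/\alpha$ for $\rho=\infty$. In all cases $\kappa\ge\bar\rho\ge2$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every $n\ge1$.*

*(a) If $0<C\le1-200\delta$, then $\phi^C$ has size at most $C\alpha$.*

*(b) If $0<C<1$, then $J(\phi^C)\ge J^*-34\delta-3(1-C)$.*

*(c) If $\widehat C$ satisfies (1), then $\phi^{\widehat C}$ has size at most $\alpha$ and*

$$
J(\phi^{\widehat C})\ \ge\ J^*-634\sqrt{\kappa n\varepsilon}-3\gamma .
$$

The theorem needs no finiteness, compactness or smoothness of the parameter space, and no continuity of the distribution of a statistic. By (a), known bounds on $\varepsilon$ and $\rho$ give a valid test without calibration simulations.

Under the classifier assumption of DIL's Theorem 3.4, one can take $\varepsilon\to0$ in probability (Supplementary Material B). The loss then vanishes with $\gamma$ against every valid test, including the LRT. For a pointwise comparison, let $\Pi$ consist of the point masses, and let $t$ be uniformly within $\omega$ of the power function of a level-$\alpha$ LRT. Then $J^*\ge-\omega$. At every alternative, our power is therefore at least that of the LRT minus $2\omega+634\delta+3\gamma$.

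Next we show that no other statistic has a better rate. Call a family of tests *nested* if any two members are pointwise comparable. Thresholding a statistic produces a nested family, with or without randomization at ties.

**Theorem 2.** *Let $\rho\in[2,\infty]$, $\varepsilon>0$ and $n\ge12L$. There exist finite sets $\mathcal X,\Theta_0,\Theta_1$, a reference $G$, a weight $\pi$, normalized learned odds $\widehat{\mathbb O}(\cdot\,;\theta)=q_\theta\le3$, and finitely many simulators with the following properties.*

*(a) Each simulator satisfies Assumption 2. For every $\theta$, it also satisfies $f_\theta\le3$, $H^2(f_\theta,q_\theta)\le\varepsilon$ and $e(\theta)\le\varepsilon$.*

*(b) Fix any nested family of tests. For each simulator, select a member that has size at most $\alpha$ under that simulator. Then for at least one simulator, the selected test $\phi$ satisfies*

$$
\beta_\pi(\phi)\le J^*-10^{-4}\min\{1,\sqrt{\kappa n\varepsilon}\},
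$$

*where $J^*$ is the optimal $\pi$-average power under that simulator.*

Together, the theorems identify the minimax loss of power as $\min\{1,\sqrt{\kappa n\varepsilon}\}$, up to universal constants. By Proposition 1, the same rate holds with $\varepsilon$ denoting excess cross entropy when the odds are bounded by a fixed $M\ge3$. The upper constant then depends on $M$.

### 3.2 Confidence Sets

Write $\theta=(\mu,\nu)$, where $\nu$ is a nuisance parameter. Fix a probability measure $\pi$ on $\Theta$. Measure the size of a set of $\mu$-values by a probability measure $\xi$.

For each $\mu_0$, run Algorithm 1 with $\Theta_0=\{\mu=\mu_0\}$, $\Theta_1=\Theta$, $\Pi=\{\pi\}$ and $t=0$, and calibrate as in (1). Let $R$ be the set of values not rejected. We take all families of tests to be jointly measurable in $\mu_0$ and the data, which is automatic on a countable grid.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold at each $\mu_0$, with a measurable error $\varepsilon(\mu_0)$ and a common $\rho$. Put $\bar\varepsilon=\int\varepsilon\,d\xi$. Then $R$ has coverage at least $1-\alpha$ at every $\theta$. For every other confidence set $R'$ with this coverage,*

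$$
\int\mathbb E_\theta\,\xi(R)\,d\pi\le\int\mathbb E_\theta\,\xi(R')\,d\pi+634\sqrt{\kappa n\bar\varepsilon}+3\gamma .
$$

Suppose there is no nuisance parameter, the odds are at most $M$, and $\xi=\pi$ is the training proposal. Then we may take $\bar\varepsilon\le16(1+M)\int e\,d\pi$. The ordinary excess cross entropy thus controls excess size. This supports the empirical rule of DIL to select classifiers by cross entropy, provided the pruned statistic is used.

## 4 Toy Examples

Both examples have $n=1$.

**ACORE on a continuum.** Let $G$ be uniform on $\{-1,1\}\times(\mathbb R/\mathbb Z)$. Take $\Theta=[0,1]$, $\Theta_0=\{0\}$ and $f_\theta(s,y)=1+s\theta/2$. For $\theta>0$, let $I_\theta$ be the arc of length $b$ centered at $\theta$. Let the learned odds equal $2$ on $\{-1\}\times I_\theta$ and be exact everywhere else, including at $\theta=0$. Then $\sup_\theta e(\theta)=O(b)$, and the classifier is consistent at every $\theta$ as $b\to0$.

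ACORE rejects for small values of $\log\{\widehat{\mathbb O}(x;0)/\sup_\theta\widehat{\mathbb O}(x;\theta)\}$. The arcs cover the circle, so this statistic is $-\log2$ when $s=-1$ and $-\log(3/2)$ when $s=1$. The LRT orders these outcomes in the opposite way. With exact calibration and randomized ties, ACORE has power $\alpha(1-\theta/2)$ for every $b>0$, while the LRT has power $\alpha(1+\theta/2)$. The loss of the pruned statistic is $O(\sqrt{bL})$ by Theorem 1.

**Instability of the LRT benchmark.** On three points, take the null $(\alpha,\alpha,1-2\alpha)$ and the alternatives

$$
(2\alpha+s,\ \alpha,\ 1-3\alpha-s),\qquad(\alpha,\ 2\alpha-s,\ 1-3\alpha+s),\qquad |s|<\alpha .
$$

Let the surrogate be the model with $s=0$. The null does not depend on $s$, so neither does an exactly calibrated test built from the surrogate.

At $s=0$, the two alternatives sum to at most three times the null. The test therefore has power at most $3\alpha/2$ against one of them, say the first. For $s>0$, that power is at most $3\alpha/2+s$, whereas the LRT attains $2\alpha+s$. The gap $\alpha/2$ persists as $s\downarrow0$. Hence the power function of the unknown LRT cannot be matched uniformly, which is why we fix a criterion $J$.

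## 5 Signal Detection with Poisson Counts

The physics example of DIL has independent counts $N_1\sim\mathrm{Poisson}(b+\nu)$ and $N_2\sim\mathrm{Poisson}(b)$, with signal $\nu$ and background $b$. Its likelihood ratios are unbounded but have light tails. The following extension exploits this.

**Proposition 2.** *Keep Assumption 1 and drop Assumption 2. Fix any $\rho\in[2,\infty)$ and a measurable $f_*\ge0$ with $f_*\le f_\theta$ almost everywhere for each $\theta\in\Theta_0$. Put*

$$
\zeta=\sup_{\pi\in\Pi}\iint(f_\theta-\rho f_*)_+\,dG\,d\pi .
$$

*Then Theorem 1 holds with $\delta=\sqrt{\kappa n\varepsilon}$ replaced throughout by $\sqrt{\kappa n\varepsilon}+n\zeta$.*

Consider testing $\nu=0$ when $(b,\nu)$ lies in a compact rectangle with $b>0$ and $\nu\ge0$. Let $f_*$ be the infimum of the null densities. Then $f_\theta/f_*\le e^{c(1+N_1+N_2)}$ for a constant $c$. Poisson variables have all exponential moments, so Markov's inequality gives $\zeta\le c_d\rho^{-d}$ for every $d>0$.

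Given $s>0$, choose $\rho=\max\{2,(c_dn/s)^{1/d}\}$. Since $\kappa\le2\rho L$, the loss is $O(s+\gamma)$ whenever $\varepsilon\le s^2/(2n\rho L)$. For a fixed tolerated loss, an error of order $n^{-1-1/d}/\log(1/\alpha)$ is therefore sufficient.

## 6 Conclusions

We have determined, up to universal constants, the worst-case power lost by computing a statistic from an imperfect learned model and then calibrating it. The dependence on the level ranges from $\sqrt{\log(1/\alpha)}$ to $\alpha^{-1/2}$, according to how much evidence one observation can carry.

The results concern rates, and the constants are not optimized. Algorithm 1 assumes exact integration and optimization in the surrogate model; we do not give an efficient implementation. The lower bound uses composite nulls and does not restrict procedures that refit the statistic with further simulations. The sharp dependence on $\alpha$ for simple nulls, and on the odds bound $M$, remains open.

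## References

- Cabezas, L., Soares, G., Ramos, T., Stern, R. and Izbicki, R. (2024). Conformal calibration of statistical confidence sets. arXiv:2411.19368.
- Carzon, J., Masserano, L., et al. (2025). Trustworthy scientific inference with generative models. arXiv:2508.02602.
- Dalmasso, N., Izbicki, R. and Lee, A. B. (2020). Confidence sets and hypothesis testing in a likelihood-free inference setting. *ICML*. arXiv:2002.10399.
- Dalmasso, N., Masserano, L., Zhao, D., Izbicki, R. and Lee, A. B. (2024). Likelihood-free frequentist inference. *Electronic Journal of Statistics* 18. arXiv:2107.03920.
- Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability* 14.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
- Elliott, G., Müller, U. and Watson, M. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83.
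- Gerber, P. R. and Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.
- Gerber, P. R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.
- Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics* 36.
- Krafft, O. and Witting, H. (1967). Optimale Tests und ungünstigste Verteilungen. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 7.
- Modak, E., Balakrishnan, S. and Suresh, A. T. (2025). On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750.
- Pratt, J. W. (1961). Length of confidence intervals. *JASA* 56.
- Rieder, H. (2014). Neighborhoods as nuisance parameters? Robustness vs. semiparametrics. arXiv:1412.1711.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Suresh, A. T. (2020). Robust hypothesis testing and distribution estimation in Hellinger distance. arXiv:2011.01848.
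- Tang, R. and Allen, G. I. (2026). RECAP: Representation-based calibration with amortized pooling for frequentist simulation-based inference. arXiv:2610.28332.
- Zhao, R. (2026). Naive and honest critical values for simulation-based tests with nuisance parameters. arXiv:2612.03703.

# Supplementary Material

## A Proofs

Integrals without a displayed measure are with respect to $G$ or its powers. For probability densities $f,g$ and any test $\phi$, we use the standard bounds

$$
|\langle f,\phi\rangle-\langle g,\phi\rangle|\le\sqrt n\,H(f,g),\qquad
\big|\sqrt{\langle f,\phi\rangle}-\sqrt{\langle g,\phi\rangle}\big|\le\sqrt n\,H(f,g). \tag{3}
$$

Both rest on $H^2(f^n,g^n)\le nH^2(f,g)$. The first also uses that total variation is at most $H$. The second uses the triangle inequality in $L^2(\phi\,dG^n)$.

### A.1 The pruning lemma

**Lemma 1.** *Let $\eta>0$ and $\rho\in[2,\infty]$, and let $\kappa$ be as in (2). For $j$ in a nonempty index set, let $f_j,p_j,g_j$ be probability densities with $H(f_j,p_j)\le\eta$ and $H(f_j,g_j)\le\eta$. Let $\mathcal A$ consist of all $a\ge0$ with $\int a\le1$ and $a\le\rho f_j$ almost everywhere for each $j$. The last condition is void if $\rho=\infty$.*

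*If a test $\psi$ satisfies $\langle p_j,\psi\rangle\le\alpha$ for all $j$, then there is a test $\phi\le\psi$ with*

$$
\langle g_j,\phi\rangle\le\alpha\ \text{ for all }j,\qquad
\langle a,\psi-\phi\rangle\le32\,\eta\sqrt{\kappa n}\ \text{ for all }a\in\mathcal A .
$$

*Proof.* Put $v=n\eta^2$ and $\Delta=\sqrt{\kappa v}$. If $\Delta\ge1/32$, take $\phi=0$. Assume from now on that $\Delta<1/32$, so that $v\le1$.

If $\rho\ge1/\alpha$, then $\kappa=1/\alpha$. By (3),

$$
\langle g_j,\psi\rangle\le(\sqrt\alpha+2\sqrt v)^2=\alpha(1+2\Delta)^2 .
$$

The test $\phi=\psi/(1+2\Delta)^2$ works, since $\psi-\phi\le4\Delta$. It remains to treat $\rho<1/\alpha$, for which $\kappa=\rho L/\log\rho\ge\rho$.

**Step 1: Duality.** The set $\{0\le\phi\le\psi\}$ is convex and weak-* compact in $L^\infty(G^n)$. Each required inequality defines a closed subset. It therefore suffices to satisfy finitely many of them, indexed by $j$ and by $a_l\in\mathcal A$. We may assume that at least one $j$ is present.

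Suppose this is impossible. Separate the compact convex set of constraint values from the nonpositive orthant. This gives $\lambda_j,\omega_l\ge0$ such that, for all $0\le\phi\le\psi$,

$$
\sum_j\lambda_j\big(\langle g_j,\phi\rangle-\alpha\big)+\sum_l\omega_l\big(\langle a_l,\psi-\phi\rangle-32\Delta\big)>0 .
$$

Taking $\phi=0$ shows that $\sum_l\omega_l>0$, so we normalize this sum to $1$. Write

$$
\lambda=\sum_j\lambda_j,\qquad A=\sum_l\omega_la_l^n,\qquad\Gamma_0=\sum_j\lambda_jg_j^n .
$$

The choice $\phi=\psi\,\mathbf 1\{A>\Gamma_0\}$ gives

$$
\int\psi\min(A,\Gamma_0)>\alpha\lambda+32\Delta . \tag{4}
$$

The left side is at most $1$, so $\lambda\le1/\alpha$. We will contradict (4).

**Step 2: Bounded relative errors.** Define

$$
\tilde g_j=\max(g_j,f_j/2),\qquad\tilde p_j=\min(p_j,2\tilde g_j),\qquad z_j=1-\tilde p_j/\tilde g_j\in[-1,1],
$$

with $z_j=0$ where $\tilde g_j=0$. For $y,y'\ge0$,

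$$
(\sqrt y-\sqrt{y'})^2-(y/2-y')=\tfrac12(\sqrt y-2\sqrt{y'})^2\ge0 .
$$

Hence $\int(f_j/2-g_j)_+\le\eta^2$, and $\int(p_j-2\tilde g_j)_+\le2H^2(p_j,g_j)\le8\eta^2$. Also, pointwise,

$$
|\sqrt{\tilde g_j}-\sqrt{\tilde p_j}|\le|\sqrt{\tilde g_j}-\sqrt{p_j}|\le|\sqrt{g_j}-\sqrt{f_j}|+|\sqrt{f_j}-\sqrt{p_j}|,
$$

and $z_j^2\tilde g_j\le(1+\sqrt2)^2(\sqrt{\tilde g_j}-\sqrt{\tilde p_j})^2$. It follows that

$$
\int\tilde g_j\le1+\eta^2,\qquad\int z_j\tilde g_j\le9\eta^2,\qquad\int z_j^2\tilde g_j\le24\eta^2 . \tag{5}
$$

Let $\Gamma=\sum_j\lambda_j\tilde g_j^n\ge\Gamma_0$. Let $w=\min(1,A/\Gamma)$, with $w=0$ where $\Gamma=0$. Define a measure on pairs $(j,x)$ by

$$
Q(j,dx)=\lambda_j\,\tilde g_j^n(x)\,w(x)\,G^n(dx).
$$

Its mass is $\int\min(A,\Gamma)\le1$. Put $S=\sum_iz_j(x_i)$ and $V=\sum_iz_j(x_i)^2$. Then

$$
1-\prod_i(1-z_j(x_i))\le S_++4V .
$$

Indeed, if some $z_j(x_i)>1/2$, the right side exceeds $1$. Otherwise, use $\log(1-z)\ge-z-z^2$ and $1-e^{-y}\le y$.

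Since $\tilde g_j(1-z_j)=\tilde p_j\le p_j$ and $w\le1$, we obtain

$$
\int\psi\min(A,\Gamma_0)\le\int\psi\,dQ\le\alpha\lambda+\int S_+\,dQ+4\int V\,dQ . \tag{6}
$$

**Step 3: Leaving out one observation.** Let $A_-$ and $\Gamma_-$ be the same mixtures as $A$ and $\Gamma$, formed from products of $n-1$ factors. Let $\underline f=\min_jf_j$, over the finitely many indices in use. For each $i$, almost everywhere,

$$
A(x)\le\rho\,\underline f(x_i)\,A_-(x_{-i}),\qquad\Gamma(x)\ge\tfrac12\,\underline f(x_i)\,\Gamma_-(x_{-i}).
$$

If $\underline f(x_i)=0$ or $\Gamma_-(x_{-i})=0$, then $w(x)=0$. Otherwise $w(x)\le2\rho A_-(x_{-i})/\Gamma_-(x_{-i})$, a bound that does not involve $x_i$.

Integrate over $x_i$ using (5), and then sum over $j$. This gives

$$
\int z_j(x_i)^2\,dQ\le48\rho\eta^2\int_{\{\Gamma_->0\}}\frac{A_-}{\Gamma_-}\,\Gamma_-\le48\rho\eta^2 .
$$

Therefore

$$
\int V\,dQ\le48\rho v . \tag{7}
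$$

**Step 4: An exponential moment.** For every real $y$,

$$
\exp\Big(y-\frac{y^2}{2\log\rho}\Big)\le1+y+\sqrt\rho\,y^2 . \tag{8}
$$

For $y\le1$, this follows from $e^y\le1+y+y^2$. For $y>1$, it holds because the maximum of the left side is $\sqrt\rho$.

Fix $s>0$ and put $Y=sS-s^2V/(2\log\rho)$. By (5) and (8), for each $j$,

$$
\int e^Y\tilde g_j^n\le e^b,\qquad b=v(1+9s+24\sqrt\rho\,s^2).
$$

Apply the inequality $Y_+\le c+e^{Y-c}$ with $c=L+b$. Since $Q$ has mass at most $1$, $w\le1$ and $\lambda\le e^L$, we get $\int Y_+\,dQ\le L+b+1$.

Now $sS_+\le Y_++s^2V/(2\log\rho)$. Using (7), $\sqrt\rho\le\rho/\log\rho$ and $L+1+v\le3L$, we find

$$
\int S_+\,dQ\le\frac{3L}s+9v+\frac{48\rho}{\log\rho}\,sv .
$$

The minimum of the right side over $s$ is $24\Delta+9v$. Consequently,

$$
\int S_+\,dQ+4\int V\,dQ\le24\Delta+9v+192\rho v\le24\Delta+197\Delta^2<32\Delta .
$$

Together with (6), this contradicts (4). ∎

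### A.2 Upper bounds

**Proof of Theorem 1.** The feasible sets in Algorithm 1 are nonempty and weak-* compact. The criterion $\widehat J$ is an infimum of continuous affine functions, so it is upper semicontinuous. The radius is also upper semicontinuous, because

$$
\{\operatorname{rad}\ge\eta\}=\bigcap_{\theta\in\Theta_0,\ H(g,q_\theta)<\eta}\{\phi:\langle g,\phi\rangle\le\alpha\}.
$$

Thus all maximizers exist. We choose versions with $0\le\psi_m\le\psi\le1$ everywhere.

By (3), Assumption 1 and Jensen's inequality, every test $\phi$ satisfies

$$
\sup_{\pi\in\Pi}|\beta_\pi(\phi)-\widehat\beta_\pi(\phi)|\le\sqrt{n\varepsilon}\le\delta . \tag{9}
$$

*(a)* Apply Lemma 1 to $\psi$ with $\eta=3\sqrt\varepsilon$. The indices are the pairs $j=(\theta,g)$ with $\theta\in\Theta_0$ and $H(g,q_\theta)\le2\sqrt\varepsilon$. The densities are $(f_j,p_j,g_j)=(f_\theta,q_\theta,g)$. By Assumption 2, every true alternative belongs to $\mathcal A$.

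We obtain $\phi\le\psi$ with $\operatorname{rad}(\phi)\ge2\sqrt\varepsilon$ and $\sup_\pi\beta_\pi(\psi-\phi)\le96\delta$. By (9), $\sup_\pi\widehat\beta_\pi(\psi-\phi)\le97\delta$.

Let $m$ be the smallest integer with $2^{-m}\le1-C$. Then $2^{-m}>(1-C)/2\ge100\delta$, so $\phi$ is feasible in the definition of $\psi_m$. Hence $\operatorname{rad}(\psi_m)\ge2\sqrt\varepsilon$. Each true null density is within $\sqrt\varepsilon$ of its surrogate, so $\psi_m$ has size at most $\alpha$. Finally, $\phi^C\le C\psi_m$.

*(b)* Let $\psi^*$ be any test of true size at most $\alpha$. Apply Lemma 1 to it with $\eta=\sqrt\varepsilon$ and $(f_j,p_j,g_j)=(f_\theta,f_\theta,q_\theta)$ for $\theta\in\Theta_0$. The resulting test is feasible in line 1 of Algorithm 1, and its value of $J$ is at least $J(\psi^*)-32\delta$. Using (9) and taking the supremum over $\psi^*$, we get

$$
\widehat J(\psi)\ge J^*-33\delta .
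$$

Moreover,

$$
\psi-\phi^C\le(1-C)+\sum_{m:\,2^{-m}\le1-C}(\psi-\psi_m).
$$

Summing the geometric series gives $\sup_\pi\widehat\beta_\pi(\psi-\phi^C)\le3(1-C)$. One more use of (9) proves (b).

*(c)* Validity follows from $\widehat C\le C^*(\alpha)$. Put $C_0=1-\max\{\gamma,200\delta\}$. If $C_0\le0$, the power bound is trivial, because any two values of $J$ differ by at most $1$.

Otherwise, (a) shows that $\phi^{C_0}$ has size at most $(1-\gamma)\alpha$. Thus $\widehat C\ge C_0$ by (1). Monotonicity and (b) give

$$
J(\phi^{\widehat C})\ge J(\phi^{C_0})\ge J^*-34\delta-3(\gamma+200\delta). \qquad ∎
$$

**Proof of Corollary 1.** Coverage follows from the validity of each test. If a set $R$ corresponds to the tests $\phi_{\mu_0}$, Fubini's theorem gives

$$
\int\mathbb E_\theta\,\xi(R)\,d\pi=\int\{1-\beta_\pi(\phi_{\mu_0})\}\,d\xi(\mu_0).
$$

The same identity holds for $R'$, whose tests also have size at most $\alpha$. Apply Theorem 1(c) at each $\mu_0$ and use $\int\sqrt\varepsilon\,d\xi\le\sqrt{\bar\varepsilon}$. ∎

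**Proof of Proposition 2.** In both applications of Lemma 1 above, $a_\theta=\min(f_\theta,\rho f_*)$ belongs to $\mathcal A$. Since $a_\theta\le f_\theta$,

$$
\langle f_\theta,\psi-\phi\rangle-\langle a_\theta,\psi-\phi\rangle\le1-\Big(\int a_\theta\Big)^n\le n\int(f_\theta-\rho f_*)_+ .
$$

Each application therefore costs at most $n\zeta$ in additional average power. The bounds $96\delta$ and $32\delta$ hold with the enlarged $\delta$, and the rest of the proof is unchanged. ∎

### A.3 The lower bound

**Proof of Theorem 2.** Among finitely many selected members of a nested family, one is smallest. That test has size at most $\alpha$ under all the simulators. It thus suffices to show that any test valid under all the simulators falls short of the optimum of each one.

We will check that $\chi^2(f_\theta\|q_\theta)=\int(f_\theta-q_\theta)^2/q_\theta\le\varepsilon$. This bounds both $H^2$ and $e(\theta)$; see Section B. In both constructions below, the alternatives are common to all simulators and are learned exactly.

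**Case 1: $\bar\rho<10^5$.** Here $\kappa\le10^4L$. Let $G$ be uniform on $\{*,1,2\}$. The alternatives are $A_1=(0,3/5,2/5)$ and $A_2=(0,2/5,3/5)$, with equal weights. Null $j\in\{1,2\}$ is $(1-\sigma_j)A_j+\sigma_j\delta_*$, where $\delta_*$ is the point mass at $*$.

For $0\le y\le1/6$, define $\sigma(y)$ by

$$
(1-\sigma(y))^n=\frac{\alpha}{1/2+y},\qquad\text{and put}\quad u=\min\Big\{\frac16,\sqrt{\frac{n\varepsilon L}8}\Big\}.
$$

The surrogate has $\sigma_1=\sigma_2=\sigma(0)$. Simulator $j$ differs from it only in having $\sigma_j=\sigma(u)$. Since $\sigma(y)\le L/n\le1/12$, every alternative is at most twice every null. All odds are at most $3$.

We have

$$
0\le\sigma(u)-\sigma(0)\le(1-\sigma(0))\frac{2u}n,\qquad
\frac{\sigma(0)}{1-\sigma(0)}=(2\alpha)^{-1/n}-1\ge\frac L{2n}.
$$

The only nonzero divergence is therefore

$$
\frac{(\sigma(u)-\sigma(0))^2}{\sigma(0)(1-\sigma(0))}\le\frac{8u^2}{nL}\le\varepsilon .
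$$

A test valid under both simulators satisfies $2\alpha\,\mathbb E_{A_j}\phi\le\alpha$ for $j=1,2$. Its average power is at most $1/2$.

Under simulator 1, consider the following test. It accepts if any observation is $*$. Otherwise it rejects with probability $1/2+3u$ if $X_1=1$, and $1/2-2u$ if $X_1=2$. Its powers are $1/2+u$ and $1/2$, and both null rejection probabilities equal $\alpha$. Simulator 2 is symmetric. The gap is thus at least $u/2\ge\min\{1/12,\delta/566\}$.

**Case 2: $\bar\rho\ge10^5$.**

*Step 1: The model.* Put

$$
k=\Big\lfloor\frac L{\log\bar\rho}\Big\rfloor\ge1,\qquad a=\frac{64k}n,\qquad r_0=\frac{2a}{\bar\rho},\qquad r_1=r_0e^{3/k}.
$$

Then $\kappa\le2\bar\rho k$ and $a\le1/2$. For $r\in[r_0,r_1]$,

$$
nr\le2600k/\bar\rho\le k/32 . \tag{10}
$$

Let $P_r$ and $E_r$ refer to $N\sim\mathrm{Binomial}(n,r)$. Set $\alpha'=P_{r_0}(N\ge k)$. With $y=nr_0/k=128/\bar\rho$, the bounds $\binom nk\ge(n/k)^k$ and $1-r_0\ge e^{-2r_0}$ give

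$$
\alpha'\ge(ye^{-2y})^k\ge\bar\rho^{-k}\ge\alpha .
$$

Define $\sigma$ by $(1-\sigma)^n=\alpha/\alpha'$, so that $0\le\sigma\le L/n\le1/12$. Also put $b=P_a(N<k)$ and $K=\lfloor1/(4b)\rfloor$.

The sample space is $\{*\}\cup\{0,1\}^K$. The single alternative $A$ consists of $K$ independent Bernoulli$(a)$ coordinates. Let $A_{j,r}$ be the same law with coordinate $j$ changed to Bernoulli$(r)$. For $j=1,\dots,K$, null $j$ *at rate* $r\in[r_0,r_1]$ is

$$
(1-\sigma)A_{j,r}+\sigma\delta_* .
$$

Take $G=\frac34A+\frac14\delta_*$. All odds are at most $8/3$. The ratio of the alternative to any null is at most $a/(r_0(1-\sigma))\le\bar\rho$.

The alternative never produces $*$, so we may restrict attention to tests that accept whenever $*$ occurs. The problem then becomes that of testing the laws $A_{j,r}$ against $A$ at level $\alpha'$. Let $W(r)$ be the optimal power when all nulls have rate $r$. Let $N_j$ count the ones in coordinate $j$ over the $n$ observations.

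*Step 2: Binomial estimates.* The ratio of consecutive binomial probabilities gives

$$
P_a(N=m-1)\le\tfrac1{64}P_a(N=m)\quad(1\le m\le k).
$$

By (10), it also gives, for $r\in[r_0,r_1]$,

$$
P_r(N=m+1)\le\tfrac1{32}P_r(N=m)\quad(m\ge k). \tag{11}
$$

The first inequality yields $b\le P_a(N=k)/63$. Hence $K\ge1/(8b)$ and

$$
KP_a(N=k)\ge63/8>4 . \tag{12}
$$

The second yields $P_{r_0}(N=k)\ge31\alpha'/32$. On $[r_0,r_1]$, the derivative of $\log P_r(N=k)$ with respect to $\log r$ is $k-(n-k)r/(1-r)$, which lies in $[31k/32,k]$. Therefore

$$
P_{r_1}(N=k)\ge4\alpha',\qquad P_r(N=k)\le e^3\alpha' . \tag{13}
$$

Combining (11) and (13),

$$
E_r[e^N;N>2k]\le e^3\alpha'\Big(\frac{e^2}{32}\Big)^k\frac{e}{32-e}\le\frac{\alpha'}2 . \tag{14}
$$

*Step 3: Moving all the nulls is costly.* At rate $r_0$, the test $\mathbf 1\{\min_jN_j\ge k\}$ has level $\alpha'$ and power at least $1-Kb$. Thus $W(r_0)\ge3/4$.

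Now let $\phi$ have level $\alpha'$ at rate $r_1$, and put $Z=\#\{j:N_j=k\}$. The likelihood ratio of $A_{j,r_1}^n$ to $A^n$ depends only on $N_j$. Restrict the $j$th size constraint to $\{N_j=k\}$ and average over $j$. This gives

$$
\alpha'\ge P_{r_1}(N=k)\,\frac{\mathbb E_A[\phi Z]}{\mathbb E_AZ}.
$$

Under $A$, the variable $Z$ is binomial, with mean greater than $4$ by (12). Using (13),

$$
\mathbb E_A\phi\le\frac14+\mathbb E_A\Big(1-\frac Z{\mathbb E_AZ}\Big)_+\le\frac14+\frac1{2\sqrt{\mathbb E_AZ}}\le\frac12 .
$$

Thus $W(r_1)\le1/2$.

Let $T=\lceil640/\min(1,\delta)\rceil$ and $h=3/(kT)$. Divide $[r_0,r_1]$ into $T$ steps of ratio $e^h$. For some consecutive rates $r$ and $r'=re^h$,

$$
W(r)-W(r')\ge\frac1{4T}. \tag{15}
$$

The surrogate has all nulls at rate $r$. Simulator $j$ has null $j$ at rate $r'$ and all other nulls at rate $r$. By (10) and $\kappa\le2\bar\rho k$, its only nonzero divergence is

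$$
(1-\sigma)\frac{(r'-r)^2}{r(1-r)}\le8rh^2\le\frac{187200}{n\bar\rho kT^2}\le\frac{374400}{n\kappa T^2}\le\varepsilon .
$$

A test valid under all $K$ simulators is valid for every null at rate $r'$. Its power is therefore at most $W(r')$.

*Step 4: Moving one null is cheaper.* Let $\phi$ attain $W(r)$, and fix $j$. Define $\phi'$ by multiplying $\phi$ by $e^{-h(2k+1)}$ on $\{N_j\le2k\}$ and leaving it unchanged elsewhere. Since $\phi'\le\phi$, it satisfies the constraints for all nulls other than $j$.

The likelihood ratio of $A_{j,r'}^n$ to $A_{j,r}^n$ is at most $e^{hN_j}$. Since $0<h\le1$, we have $e^{-h}\le1-h/2$ and $e^{hN}-e^{-h}\le he^N$. By (14),

$$
\mathbb E_{A_{j,r'}}\phi'\le e^{-h}\,\mathbb E_{A_{j,r}}\phi+E_r[e^{hN}-e^{-h};N>2k]\le\Big(1-\frac h2\Big)\alpha'+\frac{h\alpha'}2=\alpha' .
$$

So $\phi'$ is valid under simulator $j$.

Chebyshev's inequality gives $P_a(N\le2k)\le64k/(62k)^2\le1/60$. The modification thus costs at most $h(2k+1)/60\le3/(20T)$ in power. By (15), the optimal power under every simulator exceeds $W(r')$ by at least

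$$
\frac1{4T}-\frac3{20T}=\frac1{10T}\ge\frac{\min(1,\delta)}{6410}. \qquad ∎
$$

## B Cross Entropy and Hellinger Error

Fix $\theta$, and abbreviate $f=f_\theta$, $q=q_\theta$ and $o=\widehat{\mathbb O}(\cdot\,;\theta)$. With balanced labels,

$$
e(\theta)=\int\frac{1+f}2\,\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac f{1+f}\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac o{1+o}\big)\Big)\,dG .
$$

If $o=q$ is a probability density, the chain rule for relative entropy gives $e(\theta)\le\frac12\mathrm{KL}(f\|q)$. Together with $H^2\le\mathrm{KL}\le\chi^2$, this is the fact used in Section A.3.

**Proof of Proposition 1.** Write $f=\tan^2u$ and $o=\tan^2v$, with $u,v\in[0,\pi/2]$. The two Bernoulli laws have Hellinger affinity $\cos(u-v)$. By Jensen's inequality, their relative entropy is at least $-2\log\cos(u-v)\ge\sin^2(u-v)$.

Let $f'=\min(f,M)$ and $o'=\min(o,M)$. Clipping does not increase the distance between the angles, so

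$$
\sin^2(u-v)\ge\frac{(\sqrt{f'}-\sqrt{o'})^2}{(1+f')(1+o')}.
$$

It follows that $H^2(f',o')\le2(1+M)e(\theta)$. Also $H^2(f,f')\le\int(f-M)_+$.

Finally, $H(o',q)=\big|\,\|\sqrt{o'}\|_2-1\big|\le H(f,o')$. Hence

$$
H(f,q)\le2H(f,o')\le2H(f',o')+2H(f,f'), \tag{16}
$$

which proves the proposition. ∎

Inequality (16) also covers the setting of DIL's Theorem 3.4. Suppose $\Theta$ is finite and the class probabilities converge in probability at each $\theta$, with $X$ drawn from the training law. For fixed $M$, bounded convergence gives $H(f',o')\to0$ in probability. Moreover, $H(f,f')\to0$ as $M\to\infty$. If $M$ grows sufficiently slowly with the training sample, then $\max_\theta H(f_\theta,q_\theta)\to0$ in probability.
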